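# A Meet-in-the-Middle Algorithm for Exact Non-Negative Sparse Approximation over Dictionaries of Large Spark

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an exact algorithm for non-negative sparse approximation with $k$ out of $n$ atoms in $\mathbb R^m$. Fix $k$ and $\gamma>0$. The algorithm is given a lower bound $\sigma>0$ on the least singular value of every $r$ atoms, where $r$ depends only on $k$ and $\gamma$. It always returns an optimal solution. Suppose $s$ coefficients of an optimal solution exceed a constant multiple of the optimal residual divided by $\sigma$. Then, for the $\ell_1$ problem, the expected number of real arithmetic operations is $O(n^{\max\{\lceil k/2\rceil,\,k-s\}+\gamma}m^3\log(2/\sigma))$. The exponent $k$ of branch and bound therefore falls to about $k/2$ once half of the components stand above the noise, and the conditioning enters the operation count only through a logarithm. For $s\le k/2$ and $k-s\ge2$, the exponent $k-s$ is optimal under the $(k-s)$-Orthogonal Vectors hypothesis.

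## I. INTRODUCTION

In non-negative sparse approximation (NNSA), a signal $\mathbf y\ge0$ must be fitted by a non-negative combination of at most $k$ columns, or atoms, of a dictionary $D\ge0$ with $m$ rows and $n$ columns. The problem is NP-hard [2]. Convex relaxations and greedy methods recover sparse representations when the atoms are sufficiently incoherent [3], [4], but libraries of spectra often contain nearly parallel atoms.

The article [1] treats such dictionaries by branch and bound. Its main theorem states that its algorithm returns an optimal solution, and its running time is $n^k$ times a polynomial. The question considered here is how far this exponent can be lowered while the answer stays exact and the coherence may be arbitrarily close to 1.

Earlier work gives partial answers. The exact branch and bound method of Nadisic et al. [5] is effective in practice, but is not known to have a smaller worst-case exponent. In fixed dimension, Cardinal and Ooms [7], building on Har-Peled, Indyk and Mahabadi [6], approximate the Euclidean problem in time $n^{k-1}\operatorname{polylog}n$. For its affine variant on unrestricted inputs, a smaller exponent would speed up affine degeneracy testing [6]. Kelner et al. [8] gain a polynomial factor over enumeration for Gaussian designs with arbitrary covariance. For noiseless signals, Prange's method [9] exploits the independence of every $r$ atoms, but gains only a constant factor when $r$ is constant. Gupte and Vaikuntanathan [10] derived an $n^{k-o(1)}$ lower bound for sparse least squares from the weighted clique hypothesis, which has since been refuted [11].

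The closest work is that of Price, Silwal and Zhou [12], who use the meet-in-the-middle principle [13]. They discretize the coefficients and match two halves of a support by nearest neighbor search. The result has an additive error, and the running time contains the inverse accuracy raised to a power proportional to $k$. On a badly conditioned dictionary, the accuracy needed to distinguish supports makes this more expensive than enumeration.

The algorithm below does not discretize the coefficients. We assume a known lower bound $\sigma>0$ on the least singular value of every $r=r(k,\gamma)$ atoms. Such a bound exists exactly when the spark of $D$, the size of its smallest dependent set of columns, exceeds $r$. Let OPT be the optimal residual. Let $s$ count the coefficients of an optimal solution that exceed $C\cdot\mathrm{OPT}/\sigma$, where $C=C(k,\gamma)$. For the $\ell_1$ problem with $D\mathbf x\le\mathbf y$, we find an exact optimum in an expected

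$$O\!\left(n^{\max\{\lceil k/2\rceil,\;k-s\}+\gamma}\;m^3\log(2/\sigma)\right)\tag{1}$$

arithmetic operations, without knowing $s$ or OPT. For noiseless signals the exponent is $\lceil k/2\rceil+\gamma$. To our knowledge, no earlier algorithm for this class of dictionaries has an exponent below $k-1$ together with polynomial dependence on $\log(1/\sigma)$, even without noise.

The method stores the subspaces spanned by half-supports in a search tree, and several of its ingredients are known. Branching uses random hyperplanes, as in Charikar's hash [14]. The hash is adapted to the data at each node, as in Andoni and Razenshteyn [15]. The adaptation is a rescaling of the kind used by Forster for vectors [16] and by Dvir and Hu for subspaces [17]. We compute it by a subspace form of the regularized Tyler iteration [18], [19]. The new step is to show that independence of a constant number of atoms permits this rescaling throughout the tree, and that the resulting search tolerates noise proportional to $\sigma$.

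Section II presents the algorithm and proves its optimality and running time. Section III derives (1), treats dictionaries whose spark only exceeds $2k$, and proves the conditional lower bound. Section IV lists the remaining questions.

## NOTATION

Vectors are boldface. The matrix $D_S$ consists of the columns of $D$ indexed by $S$, and $\mathbf x_S$ is the corresponding part of $\mathbf x$. An unmarked norm is the Euclidean or spectral norm. We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\operatorname{avg}$ for a uniform average.

We count real arithmetic operations, comparisons, square roots and draws of standard Gaussians at unit cost. Implied constants may depend on the fixed parameters $k,H,\delta,\gamma$ unless stated otherwise, and $\tilde O$ also hides powers of $\log n$.

## II. THE ALGORITHM

We use the formulation of [1].

**Definition 1 ($k$-NNSA).** The input consists of $D\in\mathbb R_{\ge0}^{m\times n}$, $\mathbf y\in\mathbb R^m_{\ge0}$, $0<p\le2$ and $\varepsilon\in\mathbb R$. A vector $\mathbf x\ge0$ is *feasible* if $\|\mathbf x\|_0\le k$ and $\mathbf y-D\mathbf x\ge\varepsilon$ elementwise. Its *residual* is $\|\mathbf y-D\mathbf x\|_p$. The task is to find a feasible vector whose residual has the least possible value, OPT.

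We assume that every atom has $\ell_1$ norm 1, that $n\ge k\ge2$, and that $\mathbf y\ge\varepsilon$, since otherwise no vector is feasible.

To *solve on* a set $S$ of at most $k$ atoms means to find the best feasible vector supported within $S$. As in [1], $L$ denotes the cost of doing so. For $p=1$ and $\varepsilon\ge0$ this is a linear program in at most $k$ variables, so $L=O(m)$ by Megiddo's linear-time algorithm for fixed dimension [20].

**Definition 2 (Restricted singular value).**
$$\sigma_r(D)=\min\{\|D\mathbf z\|:\ \|\mathbf z\|=1,\ \|\mathbf z\|_0\le r\}.$$

The algorithm has two parameters: an integer $1\le H\le k/2$ and a number $0<\delta\le1/2$. Let $t$ be the least integer with $t\ge H+1$ and

$$(8R)^{2/\delta}\le2^t,\qquad\text{where}\quad R=1+\sum_{i=0}^{H+1}\binom ti .$$

Since $R\le 1+(et/(H+1))^{H+1}$, we have $t=O(H\delta^{-1}\log(2/\delta))$ with an absolute implied constant. Set

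$$\mu=8R\,2^{-t},\qquad \tau=(t2^t)^{-2},\qquad u=\frac{2H}{\tau},\qquad \beta=\frac{\tau}{2Hu},$$

$$r=\max\{2k,\ k+H(u+1)\},\qquad C=2t\sqrt{2u+2}.\tag{2}$$

These choices give

$$2R\le\mu^{-\delta},\qquad \tau\le\mu\le\tfrac12,\qquad C\ge4.\tag{3}$$

Throughout this section, $\sigma$ is an input satisfying $0<\sigma\le\sigma_r(D)$, and $\lambda=\sigma^2/(2u+2)$.

A node of the search tree is a pair $(K,\mathcal F)$. Here $K$ is a set of at most $k$ atoms already chosen. The family $\mathcal F$ of possible completions consists of sets disjoint from $K$, all of the same size, which is at most $H$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $D_K$, and put $M_B=\Pi D_B$ for $B\in\mathcal F$.

For a positive definite matrix $Q$, call $B$ *weak* if
$$\|Q^{-1/2}M_B\mathbf z\|^2<\lambda\quad\text{for some unit vector }\mathbf z .$$
The subroutine RESCALE, given in Section II-C, finds a $Q$ under which the subspaces of the node are well spread and few sets are weak.

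For a $t\times m$ matrix $\Gamma$, the *patterns* of a subspace $V$ are the vectors in $\{-1,1\}^t$ of the form $\operatorname{sgn}(\Gamma\mathbf v)$ with $\mathbf v\in V$. If $\dim V\le H+1$, there are at most $R-1$ patterns, by the usual bound on the regions of a hyperplane arrangement. Given at most $H+1$ spanning vectors, the patterns are found in $O(m)$ operations: apply $\Gamma$ to those vectors and test $2^t$ systems of linear inequalities of constant size.

**Algorithm 1: Exact $k$-NNSA**

1. Solve on every set of $H$ atoms. From now on, $\mathbf x$ is the best vector found so far and $\eta$ is its residual. If $\eta=0$, return $\mathbf x$.
2. For $h=H,H-1,\dots,1$, perform the following *stage*, with $\ell=h\log n/\log(1/\mu)$.
   - (a) For every set $T$ of $k-2h$ atoms, repeat the following $2^{\lceil\ell\rceil}k\lceil\log_2 n\rceil$ times, independently. Call BUILD$(T,\mathcal F)$, where $\mathcal F$ consists of all $h$-sets disjoint from $T$. For every $h$-set $A$, query the tree with the span of $\mathbf y$ and $D_A$, and solve on $A\cup S$ for every reported set $S$.
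   - (b) Let $J=\{i:x_i>2\eta/\sigma\}$. If $|J|\ge h$, solve on every $k$-set containing $J$ and return the best vector.
3. Solve on every $k$-set and return the best vector.

**Algorithm 2: BUILD$(K,\mathcal F)$**

Children are built recursively, and children with empty families are omitted.

1. *Leaf.* If $\mathcal F=\{B\}$, store $K\cup B$.
2. *Split node.* Otherwise, if some atom $i$ lies in more than $\beta|\mathcal F|$ members, create two children:
   - the *inclusion child* $(K\cup\{i\},\{B\setminus\{i\}:i\in B\in\mathcal F\})$;
   - the *exclusion child* $(K,\{B\in\mathcal F:i\notin B\})$.
3. *Hash node.* Otherwise, compute $Q=\mathrm{RESCALE}(K,\mathcal F)$. Draw $\Gamma=GQ^{-1/2}\Pi$, where $G$ is a fresh $t\times m$ matrix of independent standard Gaussians. Create the following children, each with the same $K$:
   - one child containing all weak sets;
   - for each $\omega\in\{-1,1\}^t$, one child containing the sets $B$ that are not weak and for which $\omega$ is a pattern of the span of $D_B$. Discard this child if it has more than $\mu|\mathcal F|$ members.

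The distribution of $\Gamma$ can be sampled from a Cholesky factorization of $Q^{-1}$, so matrix square roots are needed only in the analysis.

A *query* with a subspace $V$ starts at the root. At a split node it enters both children. At a hash node it enters the child of weak sets and each remaining child labeled by a pattern of $V$. At a leaf it reports the stored set.

### A. Proof of Optimality

**Theorem II.1.** *If $0<\sigma\le\sigma_r(D)$, Algorithm 1 returns an optimal solution of $k$-NNSA for every outcome of its random choices.*

*Proof.* RESCALE terminates by Lemma II.3 below. The same lemma shows that every child has fewer members or smaller sets than its parent. Hence the algorithm terminates. A vector returned in step 1 or step 3 is clearly optimal.

Consider step 2(b), and let $\mathbf x^*$ be optimal. Both $\mathbf x$ and $\mathbf x^*$ have residual at most $\eta$, and the Euclidean norm is at most the $\ell_p$ norm for $p\le2$. Their difference has at most $2k\le r$ nonzero entries, so

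$$\sigma\|\mathbf x-\mathbf x^*\|\le\|D\mathbf x-D\mathbf x^*\|\le2\eta.\tag{4}$$

It follows that $x_i^*>0$ for every $i\in J$. Some $k$-set examined in step 2(b) therefore contains the support of $\mathbf x^*$. ∎

### B. Algorithm Time Complexity

**Theorem II.2.** *Let $0<\sigma\le\sigma_r(D)$, with $r$ and $C$ as in (2). Suppose an optimal solution has at least $s$ coefficients greater than $C\cdot\mathrm{OPT}/\sigma$. Put $h^*=\min\{s,H\}$ if $\mathrm{OPT}>0$, and $h^*=H$ if $\mathrm{OPT}=0$. The expected number of operations of Algorithm 1 is*
$$\tilde O\!\left(n^{\,k-(1-\delta)h^*}\,\big(m^3\log(2/\sigma)+L\big)\right).$$

The proof uses four lemmas. The first describes RESCALE and is proved in Section II-C.

**Lemma II.3.** *At a hash node, RESCALE uses $O(|\mathcal F|m^3\log(2/\sigma))$ operations and returns a matrix $Q\succeq I$ with two properties:*

1. *$\operatorname{avg}_{B\in\mathcal F}P_B\preceq2\tau I$, where $P_B$ is the orthogonal projection onto the column space of $Q^{-1/2}M_B$;*
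2. *at most $\tau|\mathcal F|/2$ members of $\mathcal F$ are weak.*

In particular, every child of a hash node has at most $\mu|\mathcal F|$ members.

**Lemma II.4.** *In stage $h$, building one tree costs $\tilde O(n^hR^\ell m^3\log(2/\sigma))$ operations. A query of dimension at most $H+1$ visits $\tilde O(R^\ell)$ nodes.*

*Proof.* The root has at most $n^h$ members. An edge leaving a hash node multiplies the number of members by at most $\mu$, and an exclusion edge multiplies it by at most $1-\beta$. A path from the root thus has at most $\ell$ hash edges, $O(\log n)$ exclusion edges and $h$ inclusion edges. The depth is therefore $\Delta=O(\log n)$.

A member passes to one child of a split node and to at most $R$ children of a hash node. Each member of the root therefore has at most $R^\ell$ copies at each depth, and the sum of $|\mathcal F|$ over all nodes is $\tilde O(n^hR^\ell)$. By Lemma II.3, the work at a node is $\tilde O(|\mathcal F|m^3\log(2/\sigma))$. This proves the first claim.

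A path followed by a query is determined by its length, the positions of its inclusion edges, and one of at most $R$ choices at each hash node. There are at most $(\Delta+1)^{h+1}R^\ell$ such paths. ∎

**Lemma II.5.** *Let $G$ be a $t\times m$ standard Gaussian matrix and let $\mathbf w\ne0$.*

1. *If $\|\mathbf w'-\mathbf w\|\le\alpha\|\mathbf w\|$ with $\alpha<1$, then $\Pr[\operatorname{sgn}G\mathbf w'\ne\operatorname{sgn}G\mathbf w]\le t\alpha/2$.*
2. *Let $V$ be a subspace of dimension at most $H+1$, with orthogonal projection $P$. The probability that $\operatorname{sgn}G\mathbf w$ is a pattern of $V$ under $G$ is at most*
$$R2^{-t}+\frac t2\cdot\frac{\|P\mathbf w\|}{\|\mathbf w\|}.$$

*Proof.* In part 1, the angle $\theta$ between the two vectors is at most $\arcsin\alpha\le\pi\alpha/2$. Each row of $G$ separates them with probability $\theta/\pi$. A union bound over the rows gives the claim.

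Part 2 is trivial if $\mathbf w\in V$, because $t\ge2$. Otherwise let $\mathbf w'=\mathbf w-P\mathbf w\ne0$. Since $\mathbf w'$ is orthogonal to $V$, the vector $G\mathbf w'$ is independent of the restriction of $G$ to $V$. Its sign vector is uniform, so it is a pattern of $V$ with probability at most $R2^{-t}$. Now apply part 1 with $\alpha=\|P\mathbf w\|/\|\mathbf w\|$. ∎

The next lemma needs large coefficients only on the atoms stored in the tree. This is why each large coefficient saves nearly a full factor of $n$.

**Lemma II.6.** *Let $T,A,B^*$ be disjoint sets of sizes $k-2h,h,h$. Suppose that*
$$\mathbf y=D_T\mathbf z_T+D_A\mathbf z_A+D_{B^*}\mathbf z_{B^*}+\mathbf e,\qquad |z_i|>C\|\mathbf e\|/\sigma\ \text{ for all } i\in B^*.$$
*Then a tree built for $T$ in stage $h$, when queried with the span of $\mathbf y$ and $D_A$, reports $T\cup B^*$ with probability at least $2^{-\ell}$.*

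*Proof.* The query subspace contains $\mathbf v=\mathbf y-D_A\mathbf z_A$. Call a node $(K,\mathcal F)$ *good* if the query visits it and $K\cup B=T\cup B^*$ for some $B\in\mathcal F$. The root is good, a good split node has a good child, and a good leaf reports $T\cup B^*$.

We claim that a good hash node has a good child with probability at least $1/2$, conditionally on all choices made at its ancestors. Under this conditioning $K$, $\mathcal F$, $B$ and $Q$ are fixed. Since $T\subseteq K$, we have $B\subseteq B^*$. The set $B$ is nonempty because $|\mathcal F|\ge2$.

If $B$ is weak, the child of weak sets is good. Otherwise put $\mathbf w=Q^{-1/2}M_B\mathbf z_B$. Then
$$\|\mathbf w\|\ge\sqrt\lambda\,\|\mathbf z_B\|>\sqrt\lambda\,C\|\mathbf e\|/\sigma=2t\|\mathbf e\|.$$
The projection $\Pi$ annihilates the atoms of $K$, so
$$Q^{-1/2}\Pi\mathbf v=\mathbf w+Q^{-1/2}\Pi\mathbf e .$$
The last term has norm at most $\|\mathbf e\|$ because $Q\succeq I$. Let $\omega=\operatorname{sgn}G\mathbf w$, which almost surely has no zero entry. It is a pattern of the span of $D_B$ under $\Gamma$. By Lemma II.5(1), $\operatorname{sgn}\Gamma\mathbf v=\omega$ except with probability at most $1/4$.

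It remains to bound the probability that the child labeled $\omega$ is discarded. Lemma II.3(1) and the Cauchy–Schwarz inequality give
$$\operatorname{avg}_{B'\in\mathcal F}\|P_{B'}\mathbf w\|\le\sqrt{2\tau}\,\|\mathbf w\|.$$
By Lemma II.5(2), the expected fraction of members that have $\omega$ as a pattern is at most
$$R2^{-t}+\tfrac t2\sqrt{2\tau}\le2R2^{-t}=\mu/4 .$$
By Markov's inequality, the child is discarded with probability at most $1/4$. If neither failure occurs, this child is good. This proves the claim.

Every child of a hash node has at most a fraction $\mu$ of its parent's members. By induction on the number of members, and then on their size, a good node with $N$ members leads to a good leaf with probability at least $2^{-\log N/\log(1/\mu)}$. At the root, $N\le n^h$. ∎

*Proof of Theorem II.2.* Write $E=m^3\log(2/\sigma)+L$. Stage $h$ builds $\tilde O(n^{k-2h}2^\ell)$ trees and queries each at most $n^h$ times. A query spends $O(m+L)$ operations per node. By (3), $(2R)^\ell\le\mu^{-\delta\ell}=n^{\delta h}$. Lemma II.4 therefore bounds the cost of step 2(a) by

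$$\tilde O\big(n^{k-h}(2R)^\ell E\big)\le\tilde O\big(n^{k-(1-\delta)h}E\big).\tag{5}$$

Step 2(b) solves on at most $n^{k-h}$ sets, so (5) bounds the whole stage. Step 1 costs $O(n^HE)$, and $H\le k-H$. Thus the work through stage $h^*$ is within the claimed bound, and every run costs $\tilde O(n^kE)$. This settles the case $h^*=0$.

If $\mathrm{OPT}=0$ and an optimal solution has at most $H$ nonzero entries, the algorithm stops in step 1. In all remaining cases, an optimal $\mathbf x^*$ has a set $B^*$ of $h^*\ge1$ coefficients greater than $C\cdot\mathrm{OPT}/\sigma$. Extend its support to a $k$-set, and partition that set as $T\cup A\cup B^*$ with $|A|=h^*$. Lemma II.6 applies with $\mathbf z=\mathbf x^*$, since $\|\mathbf e\|\le\mathrm{OPT}$. If stage $h^*$ is reached, the probability that all repetitions miss this $k$-set is at most
$$(1-2^{-\ell})^{2^{\lceil\ell\rceil}k\lceil\log_2n\rceil}\le n^{-k}.$$

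When the set is found, $\eta=\mathrm{OPT}$. By (4), every $i\in B^*$ then satisfies
$$x_i\ge x_i^*-2\eta/\sigma>(C-2)\eta/\sigma\ge2\eta/\sigma .$$
Hence $|J|\ge h^*$, and the algorithm stops. Runs that continue past stage $h^*$ contribute only $\tilde O(E)$ to the expectation. ∎

### C. Computing the Rescaling

Fix a hash node $(K,\mathcal F)$. Its sets are nonempty, and no atom lies in more than $\beta|\mathcal F|$ of them.

If $\mathbf z$ is supported outside $K$, then $\Pi D\mathbf z=D(\mathbf z-\mathbf z')$ for some $\mathbf z'$ supported in $K$, and $\|\mathbf z-\mathbf z'\|\ge\|\mathbf z\|$. For such $\mathbf z$, the choice of $r$ gives

$$\|\Pi D\mathbf z\|\ge\sigma\|\mathbf z\|\qquad\text{whenever }\|\mathbf z\|_0\le H(u+1).\tag{6}$$

In particular, each $M_B$ has full column rank. For positive definite $Q$, define

$$X_B(Q)=M_B\big(M_B^{\mathsf T}Q^{-1}M_B\big)^{-1}M_B^{\mathsf T},\qquad \Phi(Q)=I+\frac1\tau\operatorname{avg}_{B\in\mathcal F}X_B(Q).$$

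**Algorithm 3: RESCALE$(K,\mathcal F)$**

1. Set $Q=I$.
2. If $\Phi(Q)\preceq2Q$, return $Q$. Otherwise replace $Q$ by $\Phi(Q)$ and repeat this step.

*Proof of Lemma II.3.* Inversion reverses the order $\preceq$ on positive definite matrices, so $\Phi$ preserves it. Since $\Phi(I)\succeq I$, every iterate satisfies $I\preceq Q\preceq\Phi(Q)$. The formula for an orthogonal projection gives $X_B(Q)=Q^{1/2}P_BQ^{1/2}$. Hence

$$Q^{-1/2}\Phi(Q)Q^{-1/2}=Q^{-1}+\frac1\tau\operatorname{avg}_BP_B.\tag{7}$$

On termination the left side is at most $2I$, which proves property 1. The next three claims hold for every iterate $Q$.

*Few eigenvalues are large.* The left side of (7) is at least $I$, and each $P_B$ has trace at most $H$. Therefore

$$\operatorname{tr}(I-Q^{-1})\le H/\tau=u/2.\tag{8}$$

Every eigenvalue of $Q$ makes a non-negative contribution to this trace, and an eigenvalue greater than 2 contributes more than $1/2$. The eigenvectors with eigenvalues greater than 2 thus span a space $U$ of dimension at most $u$. For every vector $\mathbf v$,

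$$\|Q^{-1/2}\mathbf v\|^2\ge\tfrac12\operatorname{dist}(\mathbf v,U)^2.\tag{9}$$

*Few sets are weak.* Suppose $B_0,\dots,B_u$ are pairwise disjoint weak sets. By (9), there are unit vectors $\mathbf z_j$ supported in $B_j$ and vectors $\mathbf q_j\in U$ with
$$\|\Pi D\mathbf z_j-\mathbf q_j\|<\sqrt{2\lambda}=\sigma/\sqrt{u+1}.$$
Since $\dim U\le u$, some unit vector $\mathbf c\in\mathbb R^{u+1}$ satisfies $\sum_jc_j\mathbf q_j=0$. The supports are disjoint, so $\mathbf z=\sum_jc_j\mathbf z_j$ is a unit vector with at most $H(u+1)$ nonzero entries. However,
$$\|\Pi D\mathbf z\|<\|\mathbf c\|_1\,\sigma/\sqrt{u+1}\le\sigma,$$
which contradicts (6).

A maximal collection of pairwise disjoint weak sets therefore covers at most $Hu$ atoms, and every weak set contains one of these atoms. There are thus at most $Hu\beta|\mathcal F|=\tau|\mathcal F|/2$ weak sets. This proves property 2.

*The iterates are bounded.* Atoms have Euclidean norm at most 1, so $\|M_B\|^2\le H$. If $B$ is not weak, then $M_B^{\mathsf T}Q^{-1}M_B\succeq\lambda I$, and so $\|X_B(Q)\|\le H/\lambda$. For a weak set we use $X_B(Q)\preceq Q$. Together with property 2, these bounds give
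$$\|Q\|\le\|\Phi(Q)\|\le1+\frac H{\tau\lambda}+\frac12\|Q\|.$$
Thus $\|Q\|\le2+2H/(\tau\lambda)=O(\sigma^{-2})$.

We can now count the iterations. For $1\le a\le2$ we have $\ln a\le2(1-1/a)$. By (8),
$$0\le\ln\det Q\le u\ln\|Q\|+u=O(\log(2/\sigma)).$$
When the test in step 2 fails, the matrix in (7) has all eigenvalues at least 1 and one eigenvalue greater than 2. Hence $\det\Phi(Q)>2\det Q$, and there are $O(\log(2/\sigma))$ iterations. Each costs $O(m^3+|\mathcal F|m^2)$ operations, with the semidefiniteness test done by symmetric elimination. The same test, applied to $M_B^{\mathsf T}Q^{-1}M_B-\lambda I$, identifies the weak sets. ∎

## III. PERFORMANCE ANALYSIS

In this section we take $p=1$ and $\varepsilon=0$, so that $L=O(m)$.

### A. Bounds in Terms of the Spark

**Corollary III.1.** *For every $k\ge2$ and $0<\gamma\le1$ there are constants $r$ and $C$ with the following property. Suppose $0<\sigma\le\sigma_r(D)$ is given, and an optimal solution has at least $s$ coefficients greater than $C\cdot\mathrm{OPT}/\sigma$. Then $k$-NNSA can be solved exactly within the expected bound (1). If $\mathrm{OPT}=0$, the exponent is $\lceil k/2\rceil+\gamma$.*

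*Proof.* Apply Theorem II.2 with $H=\lfloor k/2\rfloor$ and $\delta=\gamma/k$. We have $k-\min\{s,H\}=\max\{\lceil k/2\rceil,k-s\}$ and $\delta h^*\le\gamma/2$. The remaining factor $n^{\gamma/2}$ absorbs the logarithms. ∎

For noiseless signals a crude value of $\sigma$ suffices. Suppose that, before normalization, the dictionary has integer entries at most $2^b$ and spark greater than $r$. The Gram matrix of any set of at most $r$ columns has determinant at least 1 and eigenvalues at most $rm4^b$. Normalization divides each column by at most $m2^b$. Therefore

$$\sigma_r(D)\ge(rm4^b)^{-r}.\tag{10}$$

Every exact mixture of at most $k$ atoms from such a dictionary is thus recovered in an expected $O(n^{\lceil k/2\rceil+\gamma}m^3(b+\log m))$ operations. No further condition on the coherence or on the sizes of the coefficients is needed.

The constant $r$ in Corollary III.1 is large. The classical uniqueness condition, that the spark exceeds $2k$ [3], already gives a saving in the exponent that grows with $k$.

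**Corollary III.2.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $k$. Let $0<\sigma\le\sigma_{2k}(D)$ be given. Suppose that $\mathrm{OPT}=0$, or that an optimal solution has at least $\log_2k$ coefficients greater than $k\cdot\mathrm{OPT}/\sigma$. Then $k$-NNSA can be solved exactly in an expected $O(n^{k-c\log k}m^3\log(2/\sigma))$ operations.*

*Proof.* Take $\delta=1/2$. Then $t$ is at most an absolute constant times $H$. Both $H(u+1)$ and $C$ are therefore at most $2^{c_0H}$, for an absolute constant $c_0\ge1$. For $H=\lfloor(\log_2k)/c_0\rfloor$, equation (2) gives $r=2k$ and $C\le k$. Theorem II.2 applies with $h^*=H$ and gives the exponent $k-H/2$, up to logarithmic factors. ∎

The proofs in Section II use no sign condition on $D$ or $\mathbf x$. With coefficients replaced by their absolute values in the thresholds, both corollaries also hold for ordinary $k$-sparse least squares, where again $L=O(m)$.

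### B. A Matching Conditional Lower Bound

In the $q$-Orthogonal Vectors problem ($q$-OV), the input is $q$ lists of $N$ vectors in $\{0,1\}^d$. The question is whether one vector can be chosen from each list so that their coordinatewise product is zero. The $q$-OV hypothesis states that no randomized algorithm solves this in time $N^{q-\gamma}\operatorname{poly}(d)$ for any $\gamma>0$. Several related hypotheses were refuted in 2026, including the Strong Exponential Time Hypothesis (see [21, Section 1.3]). We know of no refutation of this one, and the reduction below is unconditional.

**Theorem III.3.** *Fix $k,r,C$ and $s\ge0$ with $q=k-s\ge2$. Consider the instances of $k$-NNSA that are supplied with $0<\sigma\le\sigma_r(D)$ and whose optimal solutions have at least $s$ coefficients greater than $C\cdot\mathrm{OPT}/\sigma$. Suppose they can be solved in time $n^{k-s-\gamma}\operatorname{poly}(m,\log(2/\sigma))$ for some $0<\gamma<1$. Then $q$-OV can be solved in time $\tilde O(N^{q-\gamma})\operatorname{poly}(d)$ in the same model of computation.*

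*Proof.* Number the input vectors $\mathbf a_1,\dots,\mathbf a_{qN}$ and let $Z=1+d+r(qN)^r$. For a vector $\mathbf a_i$ in list $j$, form an atom by concatenating:

- the $j$th unit vector of $\mathbb R^q$;
- the vector $\mathbf a_i$;
- the entries $1,i,\dots,i^{r-1}$;
- one non-negative entry that brings the sum to $Z$.

The signal equals 1 in the first $q$ rows, $q-1$ in the next $d$ rows, and $qZ$ in the last $r+1$ rows. Let $Y$ be the sum of these entries.

Add $s$ further rows and $s$ special atoms. Each special atom equals $Z$ in its own new row and is zero elsewhere. The other atoms are zero in the new rows. The signal equals $MZ$ in each new row, for an integer $M>q$ chosen below. Finally, divide the dictionary and the signal by $Z$.

A feasible $\mathbf x$ has residual $\|\mathbf y\|_1-\sum_ix_i$. The first $q$ rows force the ordinary coefficients to sum to at most $q$, so the rows with signal $qZ$ impose no further restriction. Each special coefficient is at most $M$. Since $M>q$, every optimum uses all the special atoms with coefficient $M$, and hence at most $q$ ordinary atoms.

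The ordinary coefficients can then sum to $q$ only if one atom from each list has coefficient 1. Such a choice is feasible exactly when, in each coordinate, at most $q-1$ of the chosen vectors equal 1. Thus the $q$-OV instance has a solution if and only if $\mathrm{OPT}=Y/Z-q$.

The Vandermonde rows make any $r$ ordinary atoms independent. After the division, the special atoms are orthonormal and orthogonal to all the others. Applying (10) to the ordinary atoms therefore gives a valid $\sigma=(Nd)^{-O(1)}$ that does not depend on $M$. Also $\mathrm{OPT}\le Y/Z=O(1)$. We can thus choose a polynomially bounded $M>\max\{q,CY/(Z\sigma)\}$, which meets the condition on the coefficients. The instance has $n=qN+s$ and $m=d+O(1)$, and the claim follows. ∎

For $s\le k/2$ the exponent in (1) is $k-s+\gamma$. If also $k-s\ge2$, it is optimal up to $\gamma$ under the $(k-s)$-OV hypothesis for the model used here.

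The same construction with $s=0$ and $r=1$ is a parameterized reduction from Set Cover: let each list consist of the complements of the characteristic vectors of the sets. Since Set Cover is W[2]-complete [22], $k$-NNSA is W[2]-hard. This strengthens the W[1]-hardness shown in [1].

### C. Possible Pitfalls

The speedup requires $\sigma_r(D)>0$, and hence $m\ge r$ once $n\ge r$. For the exponent in (1), our proof takes $r=2^{O(k^2\gamma^{-1}\log(2k/\gamma))}$. The result is asymptotic in $n$, and we make no claim of practical speed. We count arithmetic operations and have not analyzed a finite precision implementation.

The value $\sigma$ must be a true lower bound, because the stopping rule relies on it. It depends only on the dictionary, so one value serves for all signals. An underestimate preserves optimality, but raises the level that a coefficient must exceed to count towards $s$.

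## IV. CONCLUSIONS

Suppose the spark of the dictionary exceeds a suitable constant and a bound $\sigma$ is known. Then each coefficient above $C\cdot\mathrm{OPT}/\sigma$ removes almost a factor of $n$ from the cost of exact $k$-NNSA, until the exponent reaches $\lceil k/2\rceil$. High coherence does not prevent this saving. In the range covered by Theorem III.3, a larger saving would give a faster algorithm for Orthogonal Vectors.

Two questions remain open. The first is whether spark greater than $2k$ already permits an exponent $(1-c)k$ for some $c>0$; Corollary III.2 gives only $k-\Omega(\log k)$. The second is whether the exponent can fall below $\lceil k/2\rceil$ when more than half of the coefficients are large.

## REFERENCES

[1] *A New Algorithm for Non-Negative Sparse Approximation*, Theorems II.1 and II.5 and Section II-B.

[2] T. T. Nguyen, C. Soussen, J. Idier and E.-H. Djermoune, "NP-hardness of ℓ0 minimization problems: revision and extension to the non-negative setting," SampTA, 2019.

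[3] D. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ1 minimization," PNAS, 2003.

[4] J. Tropp, "Greed is good: algorithmic results for sparse approximation," IEEE Trans. Inf. Theory, 2004.

[5] N. Nadisic, A. Vandaele, N. Gillis and J. Cohen, "Exact sparse nonnegative least squares," ICASSP, 2020.

[6] S. Har-Peled, P. Indyk and S. Mahabadi, "Approximate sparse linear regression," ICALP, 2018.

[7] J. Cardinal and A. Ooms, "Sparse regression via range counting," arXiv:1908.00351.

[8] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "Feature adaptation for sparse linear regression," NeurIPS, 2023.

[9] E. Prange, "The use of information sets in decoding cyclic codes," IRE Trans. Inf. Theory, 1962.

[10] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv:2106.03131.

[11] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

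[12] E. Price, S. Silwal and S. Zhou, "Hardness and algorithms for robust and sparse optimization," ICML, 2022.

[13] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," J. ACM, 1974.

[14] M. Charikar, "Similarity estimation techniques from rounding algorithms," STOC, 2002.

[15] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," STOC, 2015.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," J. Comput. Syst. Sci., 2002.

[17] Z. Dvir and G. Hu, "Sylvester–Gallai for arrangements of subspaces," Discrete Comput. Geom., 2016.

[18] D. Tyler, "A distribution-free M-estimator of multivariate scatter," Ann. Statist., 1987.

[19] Y. Sun, P. Babu and D. Palomar, "Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms," IEEE Trans. Signal Process., 2014.

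[20] N. Megiddo, "Linear programming in linear time when the dimension is fixed," J. ACM, 1984.

[21] K. Bringmann and E. Gorbachev, "Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091.

[22] R. Downey and M. Fellows, *Fundamentals of Parameterized Complexity*, Springer, 2013.
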